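# Scaling of the Bouncy Particle Sampler for curved and singular anisotropic targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Gaussian target with scales $1$ and $\epsilon$, the Bouncy Particle Sampler needs $O(\epsilon^{-1})$ jumps, while diffusive methods typically need $\epsilon^{-2}$. We study ridges that may be curved, singular, and of any number of scales. The dimension and the refreshment rate are fixed, and the process is stationary. For every polynomial potential of a given degree, with second moment $O(1)$ and Fisher information $O(\epsilon^{-2})$, we prove that $\epsilon^{-1}(\log\epsilon^{-1})^{1+o(1)}$ jumps give equilibrium within the cells of a partition of entropy $O(\log\log\epsilon^{-1})$. Ergodic averages of bounded functions are then accurate, apart from the weights they give to the cells. No convexity or isoperimetry is assumed. For a potential $\epsilon^{-2}K+U_0$ that is real analytic, has a compact ridge and satisfies mild tail conditions, the entropy is at most $(m-1)\log\log\epsilon^{-1}+O(1)$, where $m$ is the multiplicity of the real log canonical threshold of $K$. On a connected regular ridge, one cell and $O(\epsilon^{-1})$ jumps suffice. Polynomial examples show that a partition is needed in general, and that the order of its entropy is optimal on this time scale. The proof combines a multiscale entropy estimate with Lipschitz stratification.

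## 1. Introduction

Piecewise deterministic Monte Carlo methods move a particle along straight lines and change its velocity at random times. The best known are the Bouncy Particle Sampler (BPS) of Peters and de With (2012) and Bouchard-Côté, Vollmer and Doucet (2018), and the Zig-Zag sampler of Bierkens, Fearnhead and Roberts (2019). Neither has a step size, so one may hope that they cope with targets that are much narrower in some directions than in others.

Bierkens, Kamatani and Roberts (2023) tested this hope on Gaussian targets with scales $1$ and $\epsilon$, measuring cost by the number of jumps. They found a cost of order $\epsilon^{-1}$ for the BPS and $\epsilon^{-2}$ for a generically oriented Zig-Zag sampler. The second order is also typical of random walk Metropolis (Beskos et al., 2018). Gaussian anisotropy, however, can be removed by linear preconditioning. The case that matters is the one raised in their discussion, where the directions and scales depend on the position. Posteriors of non-identifiable models are of this kind. They concentrate near analytic sets, which are usually curved and often singular (Watanabe, 2009).

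Existing bounds do not give the order $\epsilon^{-1}$ there. Hypocoercivity yields explicit $L^2$ rates (Andrieu et al., 2021; Lu and Wang, 2022; Eberle et al., 2025), and the rate of Lu and Wang gives this order for convex potentials. On a ring-shaped ridge the least Hessian eigenvalue is of order $-\epsilon^{-2}$, and their bound gives at best $\epsilon^{-2}$ jumps. Entropy decay for the BPS is studied by Monmarché and Wang (2026) and Lu and Luo (2026). Larsson (2026) treats singular analytic potentials, for overdamped Langevin dynamics.

A general target can have several modes, so a universal statement must allow a partition into regions between which the process moves slowly. Results on local mixing, such as Cheng et al. (2023) and Koehler, Lee and Vuong (2024), start from a local functional inequality or a higher-order spectral gap. We assume neither, and bound the number of regions that are needed. Our contributions, for fixed dimension and a stationary process, are as follows.

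1. For polynomial potentials of given degree, with largest scale $O(1)$ and Fisher information $O(\epsilon^{-2})$, the BPS reaches local equilibrium in time $(\log\epsilon^{-1})^{1+o(1)}$. The effective number of regions is polylogarithmic, uniformly in the coefficients (Theorem 3.2).
2. For real analytic potentials with a compact ridge and mild tails, this effective number is $O((\log\epsilon^{-1})^{m-1})$, with $m$ the multiplicity of singular learning theory. It is bounded when $m=1$ (Theorem 3.4). On a connected regular ridge, there is one region and the time is $O(1)$ (Theorem 3.5).
3. A singular point can split a connected ridge for a time polynomial in $\epsilon^{-1}$, and polylogarithmically many regions can be necessary (Propositions 2.1 and 2.2).

Section 2 illustrates the results in low dimension. Section 3 states them and outlines the proof. Sections 4 and 5 contain its probabilistic and geometric halves. Section 6 treats regular ridges and the examples, and Section 7 is a discussion.

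## 2. Exhibit of main results in low dimension

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$, $d\ge2$, with $U$ smooth and $\pi(|\nabla U|)<\infty$. Fix $\rho>0$. The BPS $\xi_t=(X_t,V_t)$ has generator $\mathcal L=\mathcal L_0+\rho(\mathcal R-\mathrm{id})$, where
$$
\mathcal L_0f(x,v)=v\cdot\nabla_xf(x,v)+(v\cdot\nabla U(x))_+\{f(x,v-2(v\cdot\mathbf n)\mathbf n)-f(x,v)\}.
$$
Here $\mathbf n=\nabla U/|\nabla U|$, and $\mathcal R$ integrates out $v$ against $\mathcal N(0,I_d)$. The measure $\mu=\pi\otimes\mathcal N(0,I_d)$ is invariant with or without refreshment (Bouchard-Côté, Vollmer and Doucet, 2018; Durmus, Guillin and Monmarché, 2021). We always take $\xi_0\sim\mu$. The expected number of jumps in $[0,T]$ is at most $T(\rho+\pi(|\nabla U|))$.

Write $M_Tf=T^{-1}\int_0^Tf(\xi_t)\,dt$. For a finite Borel partition $\mathcal P$ of $\mathbb R^d$, set
$$
\mathrm{err}_T(\mathcal P)=\sup_{|f|\le1}\mathbb E\Big|M_Tf-\sum_{A\in\mathcal P}M_T(1_A)\,\pi(f\mid A)\Big|^2,\qquad H(\mathcal P)=-\sum_{A\in\mathcal P}\pi(A)\log\pi(A).
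$$
The supremum is over all measurable functions of the position bounded by one.

If $\mathrm{err}_T(\mathcal P)$ is small, the only substantial error in a run of length $T$ lies in the weights $M_T(1_A)$. The number $e^{H(\mathcal P)}$ is the effective number of cells. For the trivial partition, $\mathrm{err}_T$ is the usual worst-case mean square error.

Throughout, $L=\log(1/\epsilon)$. In the three examples below,
$$
\pi(x)\propto\exp(-\epsilon^{-2}K(x)-|x|^2/2).
$$

### 2.1. A curved ridge with three scales

Let $K=(x_1^2+x_2^2-1)^2+x_3^4$. The target is a ring with scales $1$, $\epsilon^{1/2}$ and $\epsilon$. By Theorem 3.5, the trivial partition has a small error after a time that does not depend on $\epsilon$. The cost is $O(\epsilon^{-1})$, as for a Gaussian.

### 2.2. A cone

Let $K=(x_1^2+x_2^2-x_3^2)^2$. The ridge is connected, so no energy barrier separates its two halves. Nevertheless, the BPS rarely passes between them.

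**Proposition 2.1.** *For small $\epsilon$, the probability that $X_t$ meets the plane $\{x_3=0\}$ during $[0,T]$ is at most $C(1+T)\epsilon^{1/2}L^2$.*

### 2.3. A product singularity

Let $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$ and $K=|x'|^2|x''|^2$. This is a rank-one factorisation of the zero matrix. The mass is spread over order $L$ dyadic scales of $|x'|$, and the process passes through these scales slowly.

**Proposition 2.2.** *If $1\le T\le L^{5/4}$ and $\mathrm{err}_T(\mathcal P)\le1/32$, then $H(\mathcal P)\ge\frac1{128}\log L-C$.*

### 2.4. Discussion of the examples

Our main theorem shows that no polynomial target needs a partition of larger order of entropy than the last example. Table 1 collects the upper bounds at a fixed accuracy. The number of jumps is $O(\epsilon^{-1})$ times the time shown.

| Target | Time | Entropy of the partition |
|---|---|---|
| Connected regular ridge (Theorem 3.5) | $O(1)$ | $0$ |
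| Analytic, $m=1$ (Theorem 3.4) | $O(L)$ | $O(1)$ |
| Analytic, $m\ge2$ (Theorem 3.4) | $O(L\log^9L)$ | $(m-1)\log L+O(1)$ |
| Polynomial (Theorem 3.2) | $O(L\log^9L)$ | $2d\log L+O(1)$ |

*Table 1. Time to local equilibrium for the BPS.*

## 3. Main results and proof strategy

We use the following normalisation, under which there are $O(\epsilon^{-1})$ jumps per unit time.

**Assumption 3.1.** For some $a\ge1$ and $0<\epsilon\le1/16$, we have $\pi(|x|^2)\le a$ and $\pi(|\nabla U|^2)\le a\epsilon^{-2}$.

### 3.1. Main result for polynomial targets

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $P$ is a polynomial of degree at most $D$. Suppose that either $\pi=e^{-P}$, or $P>0$ and $\pi=P^{-\gamma}$ with $0<\gamma\le a$. There is $C=C(d,D,a,\rho)$ such that, for all $\eta\in(0,1)$ and $T\ge C\eta^{-9}L\log^9L$, some finite partition satisfies*
$$
\mathrm{err}_T(\mathcal P)\le\eta,\qquad H(\mathcal P)\le2d\log L+C .
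$$

The constant does not depend on the coefficients of $P$, and the entropy bound does not depend on $\eta$. Subject to Assumption 3.1, the theorem covers Gaussian and Student targets with any scale matrix, Rosenbrock densities, and polynomial regression models with Gaussian noise and prior, whatever the data.

### 3.2. Main results for real analytic targets

**Assumption 3.3.** The target is $\pi=\mathcal Z^{-1}\exp(-\epsilon^{-2}K-U_0)$, where $K$ and $U_0$ are real analytic on $\mathbb R^d$ and do not depend on $\epsilon$. We have $\min K=0$ and $\liminf_{|x|\to\infty}K>0$. The gradients $\nabla K$ and $\nabla U_0$ grow at most polynomially, and $e^{-U_0}$ has finite moments of all orders.

Under this assumption, $\mathcal Z\asymp\epsilon^{2\lambda}L^{m-1}$ for some $\lambda>0$ and integer $m\ge1$. These are the real log canonical threshold and its multiplicity (Watanabe, 2009); see also (5.3) below.

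**Theorem 3.4.** *Under Assumption 3.3 there is $C=C(K,U_0,\rho)$ with the following property. For all small $\epsilon$, all $\eta\in(0,1)$ and all $T\ge C\eta^{-9}L\{1+(m-1)\log L\}^9$, some finite partition satisfies*
$$
\mathrm{err}_T(\mathcal P)\le\eta,\qquad H(\mathcal P)\le(m-1)\log L+C .
$$
*If $m=1$, it has at most $2^{C/\eta}$ cells.*

**Theorem 3.5.** *In addition to Assumption 3.3, suppose that there are a connected set $\mathcal M\subset K^{-1}(0)$ and positive integers $p_1,\dots,p_l$, with $l<d$, such that:*

1. *near each point of $\mathcal M$ there are smooth coordinates $(z,y)\in\mathbb R^{d-l}\times\mathbb R^l$ in which $K=\sum_iy_i^{2p_i}$;*
2. *every weak limit point of $\pi$, as $\epsilon\to0$, is carried by $\mathcal M$.*

*Then $\mathrm{err}_T(\{\mathbb R^d\})\to0$ as $T\to\infty$ and $\epsilon\to0$, at any relative rate.*

The second condition is automatic if $\mathcal M=K^{-1}(0)$. It also allows singular points that carry no mass in the limit.

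### 3.3. A bound for general targets

Theorems 3.2 and 3.4 follow from one general estimate. Choose a continuous $\Theta>0$ with $\pi(\Theta^2)\le1$. Call a vector field $\phi$ on $\mathbb R^d$ *admissible* if
$$
|\phi|\le1,\qquad \mathrm{Lip}(\phi)\le1,\qquad|\phi\cdot\nabla U|\le\Theta .
$$
The admissible fields form a symmetric convex set, compact for locally uniform convergence. Let $B(x)$ be the set of their values at $x$.

For a bounded set $B$ in a Euclidean space, its Kolmogorov widths are
$$
\mathrm{wid}_j(B)=\min_{\dim F<j}\ \sup_{u\in B}\mathrm{dist}(u,F),
$$
where $F$ ranges over linear subspaces. For a centred ellipsoid, these are the semi-axes. Put $r_j(x)=\mathrm{wid}_j(B(x))$, so that $1\ge r_1\ge\dots\ge r_d$.

The map $x\mapsto B(x)$ is $1$-Lipschitz for the Hausdorff distance, so each $r_j$ is $1$-Lipschitz. Multiples of the fields $z\mapsto(1-|z-x|)_+e$, with $|e|=1$, show that
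$$
r_d(x)\ge\min\Big\{1,\inf_{|z-x|\le1}\Theta(z)/|\nabla U(z)|\Big\}>0. \tag{3.1}
$$

Let $h(\pi)=\pi(U)$ be the differential entropy, and set
$$
\Delta=h(\pi)+\sum_{j=1}^d\pi\big(\log(1/r_j)\big).
$$
Informally, $e^\Delta$ is the number of boxes with sides $r_1,\dots,r_d$ needed to hold the target. For a Gaussian with covariance $\Sigma\le I_d$, take $\Theta=c(1+|\Sigma^{-1/2}x|)$. The constant fields $c\,\Sigma^{1/2}e$, $|e|\le1$, are admissible, so $\Delta\le C(d)$.

**Theorem 3.6.** *Under Assumption 3.1 there is $C=C(d,a,\rho)$ such that, for all $\eta\in(0,1)$ and $T\ge C\{(1+\Delta_+)/\eta\}^9L$, some partition with at most $2^{C(1+\Delta_+)/\eta}$ cells satisfies*
$$
\mathrm{err}_T(\mathcal P)\le\eta,\qquad H(\mathcal P)\le\Delta+C .
$$

### 3.4. Proof strategy

Averaging would require the conserved quantities of the fast dynamics, which are unknown in this generality. We use only one property of a bounce: it changes the velocity in the direction of $\nabla U$. The momentum $v\cdot\phi(x)$ along an admissible field therefore varies at rate $O(1)$, however frequent the bounces are. Such test functions are standard in hypocoercivity.

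We observe the process at a random time, blur its position at a scale $s$, and ask what it reveals about the starting point. Admissible fields built from the score of the blurred law show that almost no information is stored in the directions with $r_j\gg s$. Summing over scales with de Bruijn's identity (Stam, 1959) bounds the total information by $\Delta+C$.

Two devices are borrowed. A random time is used to make entropy production small, as in Liu et al. (2024). The partition is built by the increment argument of the weak regularity lemma (Frieze and Kannan, 1999), in its entropy form (Tao, 2006).

It remains to find enough admissible fields. They come from a Lipschitz stratification of the union of a graph and a horizontal hyperplane. A related device is used to study bi-Lipschitz contact equivalence of functions; see Birbrair et al. (2007).

## 4. Properties of the sampler at a random time

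In this section Assumption 3.1 holds, $\Delta<\infty$, and constants depend only on $(d,a,\rho)$. We write $I(\cdot\,;\cdot)$ for mutual information.

Fix an integer $n\ge1$, and let $Y$ be a function of $X_0$ with at most $2^n$ values. Put $S=n^3L$. Let $\tau$ be independent of the process, with density $p(t)=30t^2(S-t)^2/S^5$ on $[0,S]$. Then $p\le2/S$ and $\int p'^2/p=40/S^2$. Write $(X,V)=\xi_\tau$, which has law $\mu$.

### 4.1. Velocity and momentum

**Lemma 4.1.** *We have $\delta:=I((Y,X);V)\le C/(n^2L)$.*

*Proof.* Let $\mathcal T$ be the Poisson process of refreshment times. Given $\mathcal T$, the process is Markov and all its marginals equal $\mu$. The information between $Y$ and $\xi_t$, computed under this conditional law, is nonincreasing in $t$.

At a refreshment time $t$ it drops by $D_t$, the information between $Y$ and $V_{t-}$ given $X_t$, computed under the same law. Hence $\sum_{t\in\mathcal T}D_t\le n\log2$. Since $D_t$ depends only on $\mathcal T\cap[0,t)$, the compensation formula gives
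$$
\rho\int_0^\infty\mathbb ED_t\,dt\le n\log2 .
$$
For fixed $t$, the velocity $V_t$ is independent of $(X_t,\mathcal T)$, so
$$
\mathbb ED_t=I((Y,X_t,\mathcal T);V_t)\ge I((Y,X_t);V_t).
$$
Finally, $V$ is independent of $\tau$. Thus $\delta\le\int p(t)I((Y,X_t);V_t)\,dt\le 2n\log2/(\rho S)$. ∎

**Lemma 4.2.** *Let $\phi_y$ be bounded Lipschitz vector fields indexed by the values of $Y$. Then*
$$
\big|\mathbb E[1_{\{|V|\le1\}}V^\top\nabla\phi_Y(X)V]\big|\le2\,\mathbb E|\phi_Y(X)\cdot\nabla U(X)|+C\big(\mathbb E|\phi_Y(X)|^2\big)^{1/2}.
$$

*Proof.* Let $F_y(x,v)=1_{\{|v|\le1\}}\,v\cdot\phi_y(x)$. Bounces preserve $|v|$, and $\mathcal RF_y=0$. Therefore
$$
\mathcal LF_y=1_{\{|v|\le1\}}\big\{v^\top\nabla\phi_y\,v-2(v\cdot\mathbf n)_+^2\,\phi_y\cdot\nabla U-\rho\,v\cdot\phi_y\big\}.
$$
The function $F_y$ is bounded and Lipschitz along flights, the jump rate is integrable, and $X_t$ has a density. So Dynkin's formula applies, and $\frac d{dt}\mathbb EF_Y(\xi_t)=\mathbb E\mathcal LF_Y(\xi_t)$ for almost every $t$.

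Multiplying by $p$ and integrating by parts gives
$$
\mathbb E\mathcal LF_Y(X,V)=-\mathbb E[F_Y(X,V)\,p'(\tau)/p(\tau)].
$$
The claim follows from the Cauchy–Schwarz inequality. ∎

### 4.2. The information stored at one scale

Let $Z\sim\mathcal N(0,I_d)$ be independent of everything else. For $0<s\le1$, set
$$
W=X+sZ,\qquad b(Y,W)=\mathbb E[Z\mid Y,W],\qquad J(s)=\mathbb E|b(Y,W)|^2 .
$$
The score of $W$ given $Y$ is $-b/s$, so de Bruijn's identity reads
$$
\frac d{ds}h(X+sZ\mid Y)=\frac{J(s)}s. \tag{4.1}
$$
Define $\zeta_s(x)=\max_j\min\{s/r_j(x),\,r_j(x)/s\}$. Then $\zeta_s\le1$ and $\int_0^\infty\zeta_s(x)\,ds/s\le2d$.

**Lemma 4.3.** *For $0<s\le1$,*
$$
J(s)\le\sum_{j=1}^d\mathbb P(r_j(X)\le s)+C\delta+C\,\pi\big(\zeta_s(1+\Theta^2)\big).
$$

It is essential that the first term has coefficient exactly one.

*Proof. Step 1: the test fields.* Let the John ellipsoid of $B(w)$ have semi-axes $\sigma_1(w)\ge\dots\ge\sigma_d(w)$, in orthonormal directions $e_j(w)$. John's theorem gives $\sigma_j\le r_j\le\sqrt d\,\sigma_j$. Choose admissible fields $\Phi_j^w$ with $\Phi_j^w(w)=\sigma_j(w)e_j(w)$. Since the admissible set is compact, these choices can be made measurably in $w$.

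Fix $R<\infty$ and put
$$
\chi_j(x)=\min\{1,(r_j(x)/s-1)_+\}^2,\qquad \beta_j(y,w)=1_{\{r_j(w)\ge s,\ |w|\le R\}}\,b(y,w)\cdot e_j(w).
$$
Each $\beta_j$ is bounded, because $b$ is continuous in $w$. With $\gamma_s$ the density of $\mathcal N(0,s^2I_d)$, define
$$
\phi_y(x)=\sum_j\chi_j(x)\int\beta_j(y,w)\,\frac s{\sigma_j(w)}\,\Phi_j^w(x)\,\gamma_s(w-x)\,dw .
$$
These fields are bounded and Lipschitz.

Write $w=x+sz$, and let $\mathbb E_z$ denote integration over standard Gaussian $z$. For almost every $x$,
$$
\nabla\phi_y(x)=\sum_j\mathbb E_z\Big[\beta_j\Big\{\chi_j\frac{\Phi_j^w(x)}{\sigma_j}z^\top+\chi_j\frac s{\sigma_j}\nabla\Phi_j^w(x)+\frac{\Phi_j^w(x)}{\sigma_j}\,s\nabla\chi_j^\top\Big\}\Big].
$$
The $j$th term vanishes unless $r_j(x)\ge s$ and $r_j(w)\ge s$. In that case $r_j(x)\le(1+|z|)r_j(w)$, and hence
$$
\frac s{\sigma_j(w)}\le\sqrt d\,(1+|z|)\zeta_s(x),\qquad\Big|\frac{\Phi_j^w(x)}{\sigma_j(w)}-e_j(w)\Big|\le\frac{s|z|}{\sigma_j(w)}. \tag{4.2}
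$$
Also, almost everywhere,
$$
s|\nabla\chi_j|\le2\sqrt{\chi_j}\,1_{\{s\le r_j\le2s\}}\le4\sqrt{\chi_j}\,\zeta_s .
$$

Set
$$
A_y(x)=\sum_j\chi_j(x)\,\mathbb E_z[\beta_je_jz^\top],\qquad Q_y(x)=\sum_j\chi_j(x)\,\mathbb E_z[\beta_j^2].
$$
The preceding bounds, admissibility and Cauchy–Schwarz give
$$
|A_y|\le C\sqrt{Q_y},\qquad|\nabla\phi_y-A_y|+|\phi_y|\le C\zeta_s\sqrt{Q_y},\qquad|\phi_y\cdot\nabla U|\le C\Theta\zeta_s\sqrt{Q_y}. \tag{4.3}
$$

*Step 2: momentum balance.* Let $q=\mathbb EQ_Y(X)$ and $\kappa=\mathbb E[1_{\{|Z|\le1\}}|Z|^2]/d>0$. Apply Pinsker's inequality conditionally on $(Y,X)$, and then Cauchy–Schwarz. This yields
$$
\big|\mathbb E[1_{\{|V|\le1\}}V^\top A_Y(X)V]-\kappa\,\mathbb E\operatorname{tr}A_Y(X)\big|\le C\sqrt{q\delta}.
$$
Together with Lemma 4.2 and (4.3), it gives
$$
|\mathbb E\operatorname{tr}A_Y(X)|\le C\sqrt q\,\big\{\delta+\pi(\zeta_s^2(1+\Theta^2))\big\}^{1/2}. \tag{4.4}
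$$

Let $b_j$ and $Z_j$ be the components of $b$ and $Z$ along $e_j(W)$. Put
$$
c_j=\chi_j(X)1_{\{r_j(W)\ge s\}},\qquad c_j^R=c_j1_{\{|W|\le R\}}.
$$
Then $q=\sum_j\mathbb E[c_j^Rb_j^2]$ and $\mathbb E\operatorname{tr}A_Y(X)=\sum_j\mathbb E[c_j^Rb_jZ_j]$. Since $2b_jZ_j-b_j^2\le Z_j^2$,
$$
J(s)=\sum_j\mathbb E[2b_jZ_j-b_j^2]\le2\,\mathbb E\operatorname{tr}A_Y(X)-q+\sum_j\mathbb E[(1-c_j^R)Z_j^2].
$$
Insert (4.4), maximise over $q$, and let $R\to\infty$. We obtain
$$
J(s)\le C\delta+C\pi(\zeta_s^2(1+\Theta^2))+\sum_j\mathbb E[(1-c_j)Z_j^2]. \tag{4.5}
$$

*Step 3: the remaining directions.* Fix $X=x$ and let $k=\#\{j:r_j(x)>s\}$. There is a $k$-dimensional subspace $F$, depending only on $x$ and $s$, such that $B(x)$ lies within distance $s$ of $F$.

Suppose first that $(1+|Z|)\zeta_s(x)\le1/2$. For $j\le k$ we have $r_j(x)\ge2s(1+|Z|)$, so $c_j=1$. For $j>k$ we have $c_j=0$.

The vector $\sigma_je_j\in B(W)$ lies within $s(1+|Z|)$ of $F$. By (4.2),
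$$
\mathrm{dist}(e_j,F)\le C(1+|Z|)^2\zeta_s(x),\qquad j\le k.
$$
The orthogonal projections onto $F$ and onto $\mathrm{span}(e_1,\dots,e_k)$ have squared Hilbert–Schmidt distance $2\sum_{j\le k}\mathrm{dist}(e_j,F)^2$. Consequently,
$$
\sum_j(1-c_j)Z_j^2\le\mathrm{dist}(Z,F)^2+C(1+|Z|)^4\zeta_s(x).
$$

This inequality also holds when $(1+|Z|)\zeta_s(x)>1/2$, since the left side is at most $|Z|^2$. Finally,
$$
\mathbb E\,\mathrm{dist}(Z,F)^2=d-k=\#\{j:r_j(x)\le s\}.
$$
Substitution in (4.5) completes the proof. ∎

### 4.3. Summation over scales

**Proposition 4.4.** *We have $I(Y;X_\tau)\le\Delta+C_0$, with $C_0=C_0(d,a,\rho)>0$.*

*Proof.* Let $s_0=\epsilon/n$. By Lemma 4.1, $\delta\log(1/s_0)\le C$. Integrate (4.1) over $[s_0,1]$, using Lemma 4.3 and $h(X+Z\mid Y)\ge h(Z)\ge0$. This gives
$$
h(X+s_0Z\mid Y)\ge-\sum_j\pi(\log(1/r_j))-C .
$$
Fisher information decreases under convolution, so de Bruijn's identity also gives
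$$
h(X+s_0Z)\le h(\pi)+\tfrac12s_0^2\,\pi(|\nabla U|^2)\le h(\pi)+C.
$$
Hence $I(Y;X+s_0Z)\le\Delta+C$.

To remove the noise, consider the pairs
$$
(Y,X+s_0Z),\qquad(Y,X+s_0V),\qquad(Y,X_{\tau+s_0}),\qquad(Y,X_\tau).
$$
The total variation distances between consecutive laws are bounded as follows.

- The first is at most $\sqrt{\delta/2}$, by Pinsker's inequality.
- The second is at most the probability of a jump in $(\tau,\tau+s_0]$, which is at most $Cs_0/\epsilon$.
- The third is at most $s_0\int|p'|$.

Their sum is at most $C/n$. Couple the first and last pairs so that they agree outside an event of probability at most $C/n$. Conditioning on the indicator of that event gives
$$
H(Y\mid X+s_0Z)\le\log2+(C/n)\,n\log2+H(Y\mid X).
$$
Thus $I(Y;X)\le I(Y;X+s_0Z)+C$. ∎

### 4.4. Construction of the partition

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. For $f\in L^2(\mu)$ and $T>0$, define
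$$
G=\frac2T\int_0^T\Big(1-\frac tT\Big)e^{t\mathcal L^*}f\,dt,\qquad g=\mathcal RG. \tag{4.6}
$$
Both $G$ and $g$ are bounded by $f$ in the $L^2$ and $L^\infty$ norms.

**Lemma 4.5.** *We have $\mathbb E|M_Tf|^2=\langle f,G\rangle$, and*
$$
\|\mathcal L^*G\|\le\frac{4\|f\|}T,\qquad\|G-g\|^2\le\frac{4\|f\|^2}{\rho T},\qquad\mathbb E|g(X_t)-g(X_0)|^2\le\frac{C(1+t)}T\|f\|^2 .
$$

*Proof.* The identity follows from stationarity. Integration by parts gives
$$
\mathcal L^*G=\frac2T\Big(\frac1T\int_0^Te^{t\mathcal L^*}f\,dt-f\Big),
$$
which proves the first bound. Since $\mathcal L_0^*$ generates a contraction semigroup, $\rho\|G-g\|^2\le-\langle G,\mathcal L^*G\rangle$, which proves the second. The third follows from the second and
$$
\mathbb E|G(\xi_t)-G(\xi_0)|^2=2\langle G,G-e^{t\mathcal L^*}G\rangle\le8t\|f\|^2/T. \qquad∎
$$

*Proof of Theorem 3.6.* Take $n=\lceil8(\Delta_++C_0+2)/\eta\rceil$, with $S$ and $\tau$ as above. Start from $\mathcal P_0=\{\mathbb R^d\}$.

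Suppose that $i<n$ and $\mathrm{err}_T(\mathcal P_i)>\eta$. Choose $|f|\le1$ such that $f_0=f-\pi(f\mid\mathcal P_i)$ satisfies $\mathbb E|M_Tf_0|^2>\eta$. Apply (4.6) to $f_0$. Then $|g|\le2$ and $\pi(f_0g)>\eta$. Put
$$
A_u=\{g>u\},\qquad\vartheta(u)=\mathbb P(1_{A_u}(X_0)\ne1_{A_u}(X_\tau)).
$$
Since $\pi(f_0)=0$ and $\|f_0\|\le1$, Lemma 4.5 gives
$$
\int_{-2}^2\pi(f_01_{A_u})\,du>\eta,\qquad\int_{-2}^2\vartheta(u)\,du=\mathbb E|g(X_\tau)-g(X_0)|\le\theta:=C\sqrt{S/T}.
$$
Hence $\pi(f_01_{A_u})-\eta\vartheta(u)/(2\theta)\ge\eta/8$ for some $u$. For this $u$ and $A=A_u$,
$$
\pi(f_01_A)\ge\eta/8,\qquad\vartheta(u)\le2\theta/\eta .
$$

Let $\mathcal P_{i+1}$ be the refinement of $\mathcal P_i$ by $A$, and put $\alpha=\pi(1_A\mid\mathcal P_i)$. The binary entropy satisfies $2x(1-x)\le h_2(x)\le2\sqrt x$. Therefore
$$
H(\mathcal P_{i+1})-H(\mathcal P_i)=\pi(h_2(\alpha))\ge\pi(|1_A-\alpha|)\ge\pi(f(1_A-\alpha))=\pi(f_01_A)\ge\eta/8 .
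$$

After $i\le n$ steps, let $Y$ be the vector of the $i$ chosen indicators, evaluated at $X_0$. Apply Proposition 4.4, and Fano's inequality to each coordinate of $Y$. This gives
$$
\frac{i\eta}8\le H(\mathcal P_i)=I(Y;X_\tau)+H(Y\mid X_\tau)\le\Delta+C_0+2n\sqrt{2\theta/\eta}.
$$
The last term is at most $1$ if $T\ge Cn^4S/\eta^2$. Since $1/\eta\le n$, it suffices that $T\ge Cn^9L$, which is our hypothesis.

The choice of $n$ now excludes $i=n$. So the construction stops earlier, at a partition with the required properties. ∎

## 5. Properties of admissible vector fields

### 5.1. Fields from a Lipschitz stratification

Here *definable* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to closed balls. It is closed under projections. We use three known results.

**(S) Stratification.** Let $(\mathcal X_q)$ be a definable family of compact $d$-dimensional subsets of a fixed ball. There are definable families of closed sets
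$$
\emptyset=\mathcal X_q^{-1}\subset\mathcal X_q^0\subset\dots\subset\mathcal X_q^d=\mathcal X_q
$$
such that each $\mathcal X_q^j\setminus\mathcal X_q^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Call a vector field *stratified* if it is tangent to these manifolds. The sets can be chosen so that the following holds, with $C$ independent of $q$. If $E$ is compact and $\mathcal X_q^{j-1}\subset E\subset\mathcal X_q^j$, then every stratified field on $E$ that is $1$-Lipschitz and bounded by $1$ extends to a $C$-Lipschitz stratified field on $\mathcal X_q^j$.

These are the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994). For uniform constants in families, see Halupczok and Yin (2018, Theorem 1.3.5) and Nguyen and Valette (2016). The extension property is Proposition 1.5 of Parusiński (1988), and its constant is controlled by those in Mostowski's conditions.

**(C) Covering.** In a definable family of sets of dimension at most $j$, the intersection of any member with a ball of radius $R$ can be covered by $C(R/t)^j$ balls of radius $t\le R$ (Yomdin and Comte, 2004, Chapter 5).

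**(I) Integration.** Call a function *constructible* if it is a finite sum of products of definable functions and logarithms of positive definable functions. If $F(t,x)$ is constructible and integrable in $x$ for every $t$, then $\int F(t,x)\,dx$ is constructible (Cluckers and Miller, 2011, Theorem 1.3).

Write $\mathbb B_R$ for the closed ball of radius $R$ about the origin.

**Lemma 5.1.** *Let $P$ range over a definable family of analytic functions on $\mathbb B_2$ with $|P|\le1$ and $|\nabla P|\le1$. Let $\mathcal A_P$ be the set of $1$-Lipschitz fields on $\mathbb R^d$ that are supported in $\mathbb B_2$, bounded by $1$, and satisfy $|\phi\cdot\nabla P|\le|P|$. There are definable functions $\ell_1,\dots,\ell_d:\mathbb B_1\to[0,1]$ such that*
$$
\mathrm{wid}_j\{\phi(x):\phi\in\mathcal A_P\}\ge c\,\ell_j(x)\qquad(x\in\mathbb B_1), \tag{5.1}
$$
$$
\int_{\mathbb B_1}(\ell_1\cdots\ell_d)^{\alpha-1}dx\le C\alpha^{-d}\qquad(0<\alpha<1). \tag{5.2}
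$$
*The constants $c,C>0$ depend only on the family.*

*Proof.* Apply (S) to
$$
\mathcal X=\mathrm{graph}(P)\cup(\mathbb B_2\times\{0\})\subset\mathbb R^{d+1}.
$$
Let $N^j$ be the projection of $\mathcal X^j$ to $\mathbb R^d$, and put $\ell_j(x)=\min\{1,\mathrm{dist}(x,N^{j-1})\}$.

*Widths on $\mathcal X$.* Let $\mathcal V$ be the set of stratified fields on $\mathcal X$ that are $1$-Lipschitz and bounded by $1$. For $z\in\mathcal X$, set
$$
\hat r_j(z)=\mathrm{wid}_j\{u(z):u\in\mathcal V\},\qquad\hat\ell_j(z)=\min\{1,\mathrm{dist}(z,\mathcal X^{j-1})\}.
$$
Both functions are $1$-Lipschitz, and $\hat\ell_{d+1}=0$.

Let $z\in\mathcal X^j\setminus\mathcal X^{j-1}$, and let $e$ be a unit tangent vector there. The field equal to $0$ on $\mathcal X^{j-1}$ and to $\hat\ell_j(z)e$ at $z$ is $1$-Lipschitz. Extend it successively to $\mathcal X^j,\dots,\mathcal X^d$. Since $\mathcal X$ is bounded, a fixed multiple $c_0\in(0,1]$ of the extension belongs to $\mathcal V$.

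The values of $\mathcal V$ at $z$ therefore contain a $j$-dimensional disc of radius $c_0\hat\ell_j(z)$. So $\hat r_j\ge c_0\hat\ell_j$ on $\mathcal X^j$. Comparing a general point with a nearest point of $\mathcal X^j$ gives
$$
c_0\hat\ell_j\le\hat r_j+2\hat\ell_{j+1}\quad\text{on }\mathcal X,
$$
and this is trivial where $\hat\ell_{j+1}=1$. Since $\hat r_{j+1}\le\hat r_j$, downward induction yields $\hat\ell_j\le C\hat r_j$.

*Descent to $\mathbb R^d$.* For $u=(u',u'')\in\mathcal V$, put $\tilde\phi(x)=u'(x,P(x))$. Suppose that $|x|<2$ and $P(x)\ne0$. Then $\mathcal X$ coincides with the graph near $(x,P(x))$, and with the hyperplane near $(x,0)$. Hence
$$
u''(x,P(x))=\tilde\phi(x)\cdot\nabla P(x),\qquad u''(x,0)=0 .
$$
These identities extend to all of $\mathbb B_2$ by density and continuity. They also hold when $P\equiv0$. As $u''$ is $1$-Lipschitz, they imply $|\tilde\phi\cdot\nabla P|\le|P|$. Consequently
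$$
\phi=\tfrac13\min\{1,(2-|x|)_+\}\,\tilde\phi\in\mathcal A_P.
$$

For $x\in\mathbb B_1$, the vector $u(x,P(x))$ is the image of $\phi(x)$ under the linear map $e\mapsto3(e,e\cdot\nabla P(x))$, whose norm is at most $3\sqrt2$. Since $\hat\ell_j(x,P(x))\ge\ell_j(x)$, this proves (5.1).

*Volume.* Let $1=t_0\ge t_1\ge\dots\ge t_d>0$, and put
$$
E=\{x\in\mathbb B_1:\ell_j(x)\le t_j\text{ for all }j\}.
$$
By (C), applied to $N^{j-1}$, the part of $E$ in a ball of radius $2t_{j-1}$ is covered by $C(t_{j-1}/t_j)^{j-1}$ balls of radius $2t_j$. This is trivial if $t_j=1$. Therefore
$$
\mathrm{vol}(E)\le Ct_d^d\prod_{j=1}^d(t_{j-1}/t_j)^{j-1}=Ct_1\cdots t_d .
$$
Almost every point satisfies $t_j/2<\ell_j\le t_j$ for one such sequence of dyadic numbers. Summing over these sequences bounds the integral in (5.2) by $C(1-2^{-\alpha})^{-d}$. ∎

### 5.2. Polynomial targets

*Proof of Theorem 3.2.* We first show that $\Lambda:=\|a+|U|\|_{L^2(\pi)}\le CL$. Hölder's inequality with the weight $1+|x|^2$ gives
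$$
\pi(e^{U/(d+3)})=\int\pi^{(d+2)/(d+3)}dx\le C.
$$
The Sobolev inequality gives
$$
\pi(e^{-U/(d-1)})=\int\pi^{d/(d-1)}dx\le C\pi(|\nabla U|)^{d/(d-1)}\le C\epsilon^{-2}.
$$
These two exponential moments imply $\Lambda\le CL$. In particular, $|h(\pi)|\le CL$.

Take $\Theta=(a+|U|)/\Lambda$, and cover $\mathbb R^d$ by unit balls centred on a lattice. For each centre $x_0$, a nonzero multiple of $P(x_0+\cdot)$ belongs to the definable family of polynomials of degree at most $D$ that satisfy the bounds of Lemma 5.1.

The condition $|\phi\cdot\nabla P|\le|P|$ is unaffected by this multiple. For both forms of $\pi$, it implies $|\phi\cdot\nabla U|\le a+|U|$. Thus $\phi/\Lambda$ is admissible, and $r_j\ge c\ell_j/\Lambda$ on each ball. By (5.2), the function
$$
\omega=(r_1\cdots r_d)^{\alpha-1}(1+|x|)^{-d-1}
$$
has integral at most $C\Lambda^d\alpha^{-d}$. Jensen's inequality $\pi(\log(\omega/\pi))\le\log\int\omega$ now gives
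$$
(1-\alpha)\Delta+\alpha h(\pi)\le d\log(\Lambda/\alpha)+C .
$$
With $\alpha=1/L$ we obtain $\Delta\le2d\log L+C$. Apply Theorem 3.6. ∎

### 5.3. Real analytic targets

*Proof of Theorem 3.4.* Put $\beta=\epsilon^{-2}$. Choose $R$ such that $K\ge c>0$ outside $\mathbb B_R$. The contribution of this exterior region to any polynomial moment is exponentially small in $\beta$.

*Expansions.* Let $F>0$ be constructible and integrable on $\mathbb B_R$. By (I), the function
$$
v_F(t)=\int_{\mathbb B_R\cap\{K\le t\}}F\,dx
$$
is constructible. For small $t>0$ it is therefore a polynomial in $\log t$ whose coefficients are convergent Puiseux series. It is also positive and bounded. Taking its leading power gives
$$
\int_{\mathbb B_R}Fe^{-\beta K}dx=\int_0^\infty e^{-u}v_F(u/\beta)\,du=\beta^{-\lambda_F}\{p_F(\log\beta)+O(\beta^{-\gamma})\}, \tag{5.3}
$$
for some $\gamma>0$ and a nonzero polynomial $p_F$. For $F=e^{-U_0}$, this is the expansion of $\mathcal Z$, with $\lambda_F=\lambda$ and $\deg p_F=m-1$.

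In particular, $\pi(e^{\beta K/2})=\mathcal Z(\beta/2)/\mathcal Z(\beta)$ is bounded. Since $K$ is smooth and nonnegative, $|\nabla K|^2\le CK$ on $\mathbb B_R$. Hence Assumption 3.1 holds with a fixed $a$, and
$$
h(\pi)=\log\mathcal Z+O(1)=-\lambda\log\beta+(m-1)\log L+O(1). \tag{5.4}
$$

*Widths.* Take $\Theta=c(1+\beta K)$, and apply Lemma 5.1 to a multiple of $K(R\,\cdot)$. After dilation, the resulting fields satisfy $|\phi\cdot\nabla U|\le C(1+\beta K)$. So $r_1\cdots r_d\ge c\,\ell$ on $\mathbb B_R$. Here $\ell\le1$ is definable, does not depend on $\epsilon$, and satisfies $\int_{\mathbb B_R}\ell^{\alpha-1}\le C\alpha^{-d}$.

Outside the ball, (3.1) gives $r_d\ge c\epsilon^2(1+|x|)^{-C}$. Consequently
$$
\Delta\le h(\pi)+\Xi+C,\qquad\Xi:=\pi\big(1_{\mathbb B_R}\log(e/\ell)\big),
$$
where we redefine $\ell$ to be $1$ on the null set on which it vanishes.

Since $\pi\le C/\mathcal Z$ on the ball, Jensen's inequality gives
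$$
(1-\alpha)\Xi\le1+\log(1+C\alpha^{-d}/\mathcal Z).
$$
With $\alpha=1/L$, and for small $\epsilon$, this yields
$$
1/2\le\Xi\le\lambda\log\beta+O(\log L). \tag{5.5}
$$

*Removing the error term.* Apply (5.3) with $F=e^{-U_0}\log(e/\ell)$. It shows that $\Xi$ equals $\beta^{\lambda-\lambda_F}$ times a rational function of $\log\beta$, up to a factor $1+O(\beta^{-\gamma})$.

By (5.5), $\lambda_F=\lambda$ and the rational function grows at most linearly. Thus $\Xi=\lambda'\log\beta+O(1)$ for some $\lambda'$, and (5.5) forces $\lambda'\le\lambda$. With (5.4), this gives $\Delta\le(m-1)\log L+C$. Apply Theorem 3.6. ∎

## 6. Regular ridges and the examples

### 6.1. Regular ridges

*Proof of Theorem 3.5.* Take any sequence with $T\to\infty$ and $\epsilon\to0$, and any corresponding functions $|f|\le1$. By tightness, we may assume that $\pi$ converges weakly. Apply (4.6) to $f-\pi(f)$. Then
$$
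\mathbb E|M_Tf-\pi(f)|^2\le\mathrm{Var}_\pi(g)^{1/2},
$$
so it suffices to show that this variance tends to zero.

For a smooth compactly supported field $\phi$, let $\mathrm{div}_\pi\phi=\mathrm{div}\,\phi-\phi\cdot\nabla U$. The computation in Lemma 4.2, without the indicator, gives $\mathcal R\mathcal L(v\cdot\phi)=\mathrm{div}_\pi\phi$. Therefore
$$
\pi(g\,\mathrm{div}_\pi\phi)=\langle\mathcal L^*G,v\cdot\phi\rangle-\langle G-g,\mathcal L(v\cdot\phi)\rangle.
$$
By Lemma 4.5,
$$
|\pi(g\,\mathrm{div}_\pi\phi)|\le CT^{-1/2}\big(\|\phi\|+\|\nabla\phi\|+\|\mathrm{div}_\pi\phi\|\big). \tag{6.1}
$$

*Passing to a chart.* Work in a relatively compact open coordinate box $Q_z\times Q_y$ about a point of $\mathcal M$. Let $\nu_\epsilon$ be the probability measure on $\mathbb R^l$ proportional to $\exp(-\epsilon^{-2}\sum y_i^{2p_i})$, and put $\nu=dz\otimes\nu_\epsilon$.

In the box, $\pi=\kappa_\epsilon\omega\nu$, where $\omega$ is smooth, positive and independent of $\epsilon$. The number $\kappa_\epsilon$ is the same for all boxes. It is bounded above, and it is bounded away from zero because some box has positive limiting mass.

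If $\phi$ is the field with coordinate expression $\psi/\omega$, then $\mathrm{div}_\pi\phi=\omega^{-1}\mathrm{div}_\nu\psi$. Thus (6.1) holds with $(\nu,\psi)$ in place of $(\pi,\phi)$, for $\psi$ compactly supported in the box.

Extend $g$ by zero outside the box, and let $\bar g(z)=\int g\,d\nu_\epsilon$. Fix $\chi\in C_c^\infty(Q_y)$ equal to $1$ near $0$.

*Along the ridge.* Taking $\psi=(\chi(y)\psi_0(z),0)$ shows that the gradient of $\int\chi g\,d\nu_\epsilon$ is $O(T^{-1/2})$ in $H^{-1}(Q_z)$. This function differs from $\bar g$ by $o(1)$, uniformly. Nečas' inequality states that
$$
\inf_{c\in\mathbb R}\|u-c\|_{L^2(Q_z)}\le C\|\nabla u\|_{H^{-1}(Q_z)}
$$
(Boyer and Fabrie, 2013, Chapter IV). So $\bar g$ is within $o(1)$ of a constant in $L^2(Q_z)$.

*Across the ridge.* The function $k=g-\bar g$ has mean zero in $y$, and the Poincaré constant of $\nu_\epsilon$ tends to zero by scaling. Hence $-\mathrm{div}_\nu\nabla u=k$ has a solution in $L^2(\nu)$ with $\|\nabla u\|\to0$.

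The measure $\nu$ is log-concave, and $C_c^\infty$ is a core for this operator. Bochner's formula therefore gives $\|\nabla^2u\|\le\|k\|$ (Bakry, Gentil and Ledoux, 2014, Chapter 3).

For $\varphi\in C_c^\infty(Q_z)$, approximation in the core allows the test field $\psi=-\varphi\chi\nabla u$. It satisfies
$$
\mathrm{div}_\nu\psi=\varphi\chi k-\nabla(\varphi\chi)\cdot\nabla u.
$$
By (6.1), $\nu(\varphi k^2)=\nu(\varphi\chi gk)+o(1)\to0$. Since $k$ is bounded, $\nu(k^2)\to0$.

*Conclusion.* On every box, $g$ is within $o(1)$ of a constant in $L^2(\pi)$. Two boxes that share a point of $\mathcal M$ overlap in a set of mass bounded below, so their constants differ by $o(1)$. As $\mathcal M$ is connected, the same holds for any two boxes. Finitely many boxes carry all but an arbitrarily small mass in the limit, and $|g|\le2$. Hence $\mathrm{Var}_\pi(g)\to0$. ∎

### 6.2. The singular examples

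In both examples, $K$ is homogeneous of degree four and $|\nabla K|^2\le C|x|^2K$. Integration by parts against $x$ and $|x|^2x$ bounds $\pi(|x|^2)$ and $\pi(|x|^2K/\epsilon^2)$. So Assumption 3.1 holds with a fixed $a$, and Theorem 3.2 applies.

Both potentials are invariant under rotations of $x'=(x_1,x_2)$. Hence $\Omega=x_1v_2-x_2v_1$ and $|v|$ are constant between refreshments. Write $r=|x'|$.

*Proof of Proposition 2.1.* The normalising constant is at least $c\epsilon$. Since $K\ge r^2(r-|x_3|)^2$, the density of $r$ under $\pi$ is bounded uniformly in $\epsilon$. Put $r_0=\epsilon^{1/2}L$. A visit to the plane requires either $r\le r_0$ or $K/\epsilon^2\ge L^4$.

In the first case, $|\Omega|/|v|\le r_0$ at time $0$ or just after some refreshment. At these times the state has law $\mu$. Under $\mu$, the ratio $\Omega/(r|v|)$ is uniform on $[-1,1]$ and independent of $x$. So the first case has probability at most
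$$
(1+\rho T)\,\pi(\min\{1,r_0/r\})\le C(1+T)r_0L .
$$

For the second case, let $E=\{K/\epsilon^2\ge L^4-1\}$. Either $X_0\in E$, or $K(X_t)/\epsilon^2$ increases by at least $1$ while $X_t\in E$. The probability is at most
$$
\pi(E)+T\epsilon^{-2}\pi(|\nabla K|1_E)\le C(1+T)\epsilon^{-3}e^{-L^4}\le C(1+T)\epsilon. \qquad∎
$$

**Lemma 6.1.** *Let $(X_t)$ be any measurable stationary process with marginal $\pi$. Suppose that $u(X_0)$ is real valued with a density bounded by $\varkappa$, and that*
$$
\mathbb E\min\{2,|u(X_t)-u(X_0)|\}\le1/4\qquad(t\le T).
$$
*Then $\mathrm{err}_T(\mathcal P)\le1/32$ implies $H(\mathcal P)\ge\frac18\log(1/\varkappa)-1$.*

*Proof.* For $\theta\in[0,1]$, let $f=e^{i\theta u}$. In $L^2(\mathbb P)$ we have $\|M_Tf\|\ge3/4$ and $\|M_T(f-\pi(f\mid\mathcal P))\|\le1/4$. Hence
$$
\sum_A\pi(A)|\pi(f\mid A)|^2\ge1/4.
$$
By Plancherel's theorem,
$$
\int_0^1|\pi(e^{i\theta u}\mid A)|^2d\theta\le\min\{1,7\varkappa/\pi(A)\}.
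$$
So the cells with $\pi(A)<56\varkappa$ have total mass at least $1/8$, which gives the claim. ∎

*Proof of Proposition 2.2.* Under $\pi$, the variable $r^2$ has density proportional to $e^{-t/2}/(t+\epsilon^2/2)$. Thus $\log r$ has density at most $C/L$.

Under $\mu$, the ratio $\Omega/r$ is standard normal and independent of $x$. Let
$$
k=\log|\Omega/r|-\mu(\log|\Omega/r|).
$$
Then $\mathcal Rk=0$, and $\log r+k$ changes only at refreshments. Its increment over $[0,t]$ is $-\rho\int_0^tk(\xi_s)\,ds$ plus a martingale of variance $2\rho t\|k\|^2$.

Lemma 4.5, applied to $k$ with horizon $t$, gives
$$
\mathbb E|M_tk|^2=\langle k,G-g\rangle\le Ct^{-1/2}.
$$
Therefore $\mathbb E|\log r(X_t)-\log r(X_0)|\le CT^{3/4}$ for $t\le T$. Apply Lemma 6.1 to $u=cT^{-3/4}\log r$, for which $\varkappa\le CT^{3/4}/L\le CL^{-1/16}$. ∎

## 7. Discussion

For local equilibrium, and up to logarithms, the $\epsilon^{-1}$ cost of the BPS holds throughout the polynomial and analytic classes considered here. Curvature, additional scales and singularities cause no further power of $\epsilon$ within the cells. A polynomial slowdown can affect only the weights of the cells, and the cone shows that it can do so without an energy barrier.

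This property separates the two standard samplers. In the non-aligned Gaussian example of Bierkens, Kamatani and Roberts (2023, Theorem 2.2), the slow coordinate of the Zig-Zag sampler is asymptotically constant when $\epsilon T\to0$. By Lemma 6.1, the entropy of any partition with error at most $1/32$ then diverges, although $\Delta$ is bounded. So Theorem 3.6 is false for the Zig-Zag sampler.

The results have limitations. Outside Theorem 3.5 the partition is not explicit, and it may depend on $\epsilon$, $\eta$ and $T$. We do not control the dependence of the constants on the dimension. A start with density at most $w$ relative to $\mu$ multiplies the error bound by $w$, but cold starts are not covered. We count jumps, so the cost of simulating them by thinning is not included.

The exponent $9$ has not been optimised. Proposition 2.2 establishes the order $\log L$ of the entropy, but not its coefficient. We do not know whether the factor $L$ in the time can be removed when $m=1$, or whether a longer polylogarithmic time gives bounded entropy for every $m$.
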